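# A Short Proof of Strong Convergence of a Hybrid Projection Algorithm in a Smooth 2-Uniformly Convex Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuayjan and Thianwan studied a hybrid projection algorithm for a monotone equilibrium problem, a variational inequality with an inverse-strongly-monotone operator, and the fixed point problems of two closed relatively quasi-nonexpansive mappings. They proved strong convergence when a common solution exists and the parameters obey suitable bounds. We give a short, self-contained proof in which a single inequality controls all the residuals. The space is assumed to be 2-uniformly convex and smooth. Uniform smoothness and two other hypotheses of the original theorem are not needed. One iterate of the original scheme can leave the domain of the mapping applied to it; in that case, and only then, we project it back.

## 1. Introduction

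Let $C$ be a nonempty closed convex subset of a smooth, 2-uniformly convex real Banach space $E$. We write $J:E\to E^*$ for the duality mapping and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$.

A mapping $T:C\to C$ with fixed point set $F(T)\neq\emptyset$ is *relatively quasi-nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ whenever $p\in F(T)$ and $x\in C$. It is *closed* if its graph is norm closed. For $\alpha>0$, an operator $A:C\to E^*$ is *$\alpha$-inverse-strongly-monotone* if
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \forall x,y\in C.$$
Such an operator is $1/\alpha$-Lipschitz. The variational inequality for $A$ and the equilibrium problem for $f:C\times C\to\mathbb R$ have the solution sets
$$
\begin{aligned}
VI(C,A)&=\{u\in C:\langle y-u,Au\rangle\ge0\ \ \forall y\in C\},\\
EP(f)&=\{u\in C:f(u,y)\ge0\ \ \forall y\in C\}.
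\end{aligned}
$$
The usual requirements on $f$, for all $x,y,z\in C$, are:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

In 2008, Iiduka and Takahashi [1] studied weak convergence of $x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$. One of their hypotheses was
$$\|Ay\|\le\|Ay-Au\|,\qquad \forall y\in C,\ u\in VI(C,A),\tag{1.1}$$
which amounts to saying that $A$ vanishes on $VI(C,A)$.

Also in 2008, Takahashi, Takeuchi, and Kubota [2] introduced the shrinking projection method. Takahashi and Zembayashi [3] applied it to an equilibrium problem and one mapping. Qin, Cho, and Kang [4] added a second mapping, and Cholamjiak [5] added a variational inequality.

In 2009, Chuayjan and Thianwan [6] considered the following scheme, whose case $\delta_n=0$ is that of [5]: $x_0\in E$, $C_1=C$, $x_1=\Pi_Cx_0$, and
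$$
\begin{aligned}
&w_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
&y_n=J^{-1}(\delta_nJx_n+(1-\delta_n)Jw_n),\\
&z_n=J^{-1}(\alpha_nJx_n+\beta_nJTx_n+\gamma_nJSy_n),\\
&u_n\in C,\qquad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jz_n\rangle\ge0\quad\forall y\in C,\\
&C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{aligned}\tag{1.2}
$$
Here $f$ and $A$ are as above, $T,S:C\to C$ are closed and relatively quasi-nonexpansive, and $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ with $\alpha_n+\beta_n+\gamma_n=1$. Their Theorem 3.1 states that $x_n$ and $u_n$ converge strongly to $\Pi_Fx_0$ if
$$F:=F(T)\cap F(S)\cap EP(f)\cap VI(C,A)\ne\emptyset,$$
$E$ is uniformly smooth, (1.1) holds, and
$$
\begin{gathered}
\liminf\alpha_n\beta_n>0,\qquad\liminf\alpha_n\gamma_n>0,\qquad\limsup\delta_n<1,\\
r_n\ge s>0,\qquad 0<a\le\lambda_n\le b<c^2\alpha/2,
\end{gathered}\tag{1.3}
$$
where $1/c$ is the 2-uniform convexity constant of $E$.

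The expression $Sy_n$ presupposes $y_n\in C$, which can fail (Example 2.1). **We therefore read $Sy_n$ as $S\Pi_Cy_n$.** This changes nothing whenever the scheme of [6] is defined.

The proof in [6] has eight steps and quotes ten lemmas. It obtains the residual limits through separate estimates. For $T$ and $S$ it applies a uniform convexity inequality of Xu's type [7] in $E^*$ and returns to $E$ by uniform continuity of $J^{-1}$. For $A$ it uses (1.1), an auxiliary functional, and Rockafellar's maximality theorem [8].

Other work has streamlined parts of this pattern. Kimura and Takahashi [9] treat the shrinking sets by Mosco convergence, and Bauschke, Chen, and Wang [10] isolate the projection argument in finite dimensions. Kimura and Nakajo [11] and Nakajo [12] give hybrid methods that do not need (1.1). Strongly relatively nonexpansive sequences [13] provide a general framework for composite schemes. Averages are still handled by uniform convexity on the dual side in that framework (see the proof of [14, Theorem 5.5]) and in the recent paper [15, Lemma 4.4].

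In this paper we compare $Tx_n$ and $Sy_n$ with the average $z_n$, instead of with $x_n$. The gain from averaging is then given exactly by an algebraic identity. The same identity applies to each of the first four lines of (1.2), and the four results add up to one inequality. That inequality shows both that $F\subset C_n$ and that every residual tends to zero.

The proof needs no convexity inequality in $E^*$, no uniform continuity of $J$ or $J^{-1}$, no maximal monotone operator, and no prior study of the four solution sets. It also dispenses with uniform smoothness, condition (1.1), and any positive lower bound on $\alpha_n$.

The ingredients are known, and our contribution is the reduction to one inequality. The identity is an average of the three-point identity of Chen and Teboulle [16]. In statistics it appears as the bias–variance decomposition of Bregman divergences [17, 18]. The treatment of the gradient step without (1.1) goes back to [11, 12], and the Cauchy argument in Step 2 is standard [4, 6, 10]. The existence of $u_n$ is due to Blum and Oettli [19]. It is quoted in [6], but we include a proof, using Minty's argument [20] and a classical minimax device (see [21]).

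## 2. Preliminaries

Throughout, $E$ is smooth and 2-uniformly convex. The second property is equivalent to the existence of $c\in(0,1]$ with
$$\tfrac12\left(\|x+y\|^2+\|x-y\|^2\right)\ge\|x\|^2+c^2\|y\|^2,\qquad\forall x,y\in E,\tag{2.1}$$
and the least possible $1/c$ is the 2-uniform convexity constant [1, 22].

We use the following textbook facts [23]. The space $E$ is reflexive and strictly convex. The map $J$ is a norm-to-weak\* continuous bijection with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. In particular, $\phi$ is nonnegative and continuous in each variable.

Applying (2.1) to $(x+y)/2$ and $(x-y)/2$ gives
$$\phi(x,y)-2\phi\left(\tfrac{x+y}2,y\right)=\|x\|^2+\|y\|^2-2\left\|\tfrac{x+y}2\right\|^2\ge\tfrac{c^2}2\|x-y\|^2 .$$
We may thus fix $\mu>0$, for instance $\mu=c^2/2$, such that
$$\phi(x,y)\ge\mu\|x-y\|^2,\qquad\forall x,y\in E.\tag{2.2}$$
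Adding this to the same inequality for $\phi(y,x)$ gives
$$\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2.\tag{2.3}$$

The function $\phi(\cdot,x)$ is continuous, strictly convex, and coercive. It therefore has a unique minimizer $\Pi_Kx$ on every nonempty closed convex set $K$ [24]. The first-order condition at this minimizer is
$$\langle y-\Pi_Kx,\,J\Pi_Kx-Jx\rangle\ge0,\qquad\forall y\in K.\tag{2.4}$$

The following example explains our reading of $Sy_n$. It is not used in the proof.

*Example 2.1.* Let $E=\mathbb R^3$ with the $\ell_{3/2}$ norm, $C=\{\xi:\xi_1+\xi_2=\xi_3\}$, $A\xi=(\xi_1,0,0)$, $T=S=I$, and $f=0$. These data satisfy the hypotheses of [6]. Take $x_0=x_1=(1,1,2)$, $0<\lambda_1<\mu$, and $0<\delta_1<1$, and write $w_1=(\eta_1,\eta_2,\eta_3)$.

By (2.4), the functional $Jw_1-Jx_1+\lambda_1Ax_1$ vanishes on $C$. Evaluating it at $w_1-x_1$ and using (2.3) gives $\|w_1-x_1\|<1$, so all $\eta_i$ are positive. On positive vectors, $J$ takes coordinatewise square roots, up to a positive factor. Evaluating at $(1,-1,0)$ therefore gives $\eta_1\ne\eta_2$. Moreover, for some $\sigma,\tau>0$,
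$$y_1=\sigma^2x_1+\tau^2w_1+2\sigma\tau\left(\sqrt{\eta_1},\sqrt{\eta_2},\sqrt{2\eta_3}\right).$$
Since $\sqrt{\eta_1}+\sqrt{\eta_2}<\sqrt{2(\eta_1+\eta_2)}$, we have $y_1\notin C$.

We need two lemmas. The first is the identity behind the whole proof.

**Lemma 2.2.** *If $p,v,v_1,\dots,v_m\in E$ and $t_1+\dots+t_m=1$, then*
$$\sum_it_i\phi(p,v_i)=\phi(p,v)+\sum_it_i\phi(v,v_i)+2\Big\langle p-v,\ Jv-\sum_it_iJv_i\Big\rangle.\tag{2.5}$$

*Proof.* The definition of $\phi$ gives $\phi(p,v_i)-\phi(p,v)-\phi(v,v_i)=2\langle p-v,Jv-Jv_i\rangle$. Multiply by $t_i$ and sum. □

For example, (2.4) and the case $m=1$ yield
$$\phi(y,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(y,x),\qquad\forall y\in K.\tag{2.6}$$

Part (ii) of the second lemma serves only to show that $u_n$ is well defined.

**Lemma 2.3.** *Let $f$ satisfy (A1)–(A4).*

*(i) Let $h:E\to\mathbb R$ be Gâteaux differentiable and let $u\in C$. If $f(y,u)\le h(y)-h(u)$ for all $y\in C$, then $f(u,y)+\langle y-u,h'(u)\rangle\ge0$ for all $y\in C$.*

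*(ii) Given $z\in E$ and $r>0$, exactly one $u\in C$ satisfies $f(u,y)+\frac1r\langle y-u,Ju-Jz\rangle\ge0$ for all $y\in C$.*

*Proof.* (i) For $y\in C$ and $0<t<1$, put $y_t=ty+(1-t)u$. By (A1), (A4), and the hypothesis,
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)\big(h(y_t)-h(u)\big).$$
Divide by $t$, let $t\downarrow0$, and use (A3).

(ii) Put $h=\phi(\cdot,z)/(2r)$ and $g(y,u)=f(y,u)+h(u)-h(y)$. By (i), any point common to the sets
$$K_y=\{u\in C:g(y,u)\le0\},\qquad y\in C,$$
is a solution. These sets are closed and convex. They are bounded, because $h$ grows quadratically and $f(y,\cdot)$ has a continuous affine minorant by (A4). Hence they are weakly compact, and it suffices to intersect finitely many of them, say $K_{v_1},\dots,K_{v_m}$.

Let $\sigma,\tau$ range over the probability vectors in $\mathbb R^m$. Von Neumann's minimax theorem for matrices [25] gives the equality in
$$\min_\tau\max_\sigma\sum_{i,j}\sigma_i\tau_j\,g(v_i,v_j)=\max_\sigma\min_\tau\sum_{i,j}\sigma_i\tau_j\,g(v_i,v_j)\le0 .$$
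The inequality follows from (A2) on choosing $\tau=\sigma$. If $\tau$ attains the minimum on the left and $u=\sum_j\tau_jv_j$, then $g(v_i,u)\le\sum_j\tau_jg(v_i,v_j)\le0$ for every $i$. This proves existence.

If $u,u'$ are two solutions, test each against the other and add. By (A2), $\langle u-u',Ju-Ju'\rangle\le0$, so $u=u'$ by (2.3). □

## 3. Main Results

We now prove the theorem of Chuayjan and Thianwan under weaker hypotheses.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a smooth, 2-uniformly convex real Banach space $E$, and let $\mu>0$ satisfy (2.2). Let $f:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $A:C\to E^*$ be $\alpha$-inverse-strongly-monotone, and let $T,S:C\to C$ be closed and relatively quasi-nonexpansive. Assume that*
$$F=F(T)\cap F(S)\cap EP(f)\cap VI(C,A)\neq\emptyset$$
*and that the parameters satisfy:*

- (H1) *$\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ and $\alpha_n+\beta_n+\gamma_n=1$;*
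- (H2) *$\liminf\beta_n>0$, $\liminf\gamma_n>0$, and $\limsup\delta_n<1$;*
- (H3) *$r_n\ge s>0$ and $0<a\le\lambda_n\le b<2\mu\alpha$ for some constants $s,a,b$.*

*Then $F$ is closed and convex. For every $x_0\in E$, the scheme (1.2), with $Sy_n$ read as $S\Pi_Cy_n$, is well defined, and $\{x_n\}$ and $\{u_n\}$ converge strongly to $\Pi_Fx_0$.*

*Proof.* There are three steps.

*Step 1. The basic inequality.*

Given $x_n\in C$, the points $w_n,y_n,z_n$ are defined, and so is $u_n$ by Lemma 2.3(ii). From (2.4) and (A2), respectively, we have for all $y\in C$
$$
\begin{aligned}
\langle y-w_n,Jw_n-Jx_n\rangle&\ge\lambda_n\langle w_n-y,Ax_n\rangle,\\
\langle y-u_n,Ju_n-Jz_n\rangle&\ge r_nf(y,u_n).
\end{aligned}\tag{3.1}
$$
Let $p\in F$. Then $f(p,u_n)\ge0$. Also $\langle w_n-p,Ap\rangle\ge0$, so
$$
\begin{aligned}
\langle w_n-p,Ax_n\rangle&\ge\langle w_n-p,Ax_n-Ap\rangle\\
&\ge\alpha\|Ax_n-Ap\|^2-\|w_n-x_n\|\,\|Ax_n-Ap\|\\
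&\ge-\frac{\|w_n-x_n\|^2}{4\alpha}\ \ge\ -\frac{\phi(w_n,x_n)}{4\mu\alpha}.
\end{aligned}\tag{3.2}
$$
Put $\kappa=1-b/(2\mu\alpha)>0$. Apply (2.5) with $v=w_n,y_n,z_n,u_n$ in turn, discarding some nonnegative terms:
$$
\begin{aligned}
\phi(p,w_n)+\kappa\,\phi(w_n,x_n)&\le\phi(p,x_n),\\
\phi(p,y_n)+(1-\delta_n)\phi(y_n,w_n)&\le\delta_n\phi(p,x_n)+(1-\delta_n)\phi(p,w_n),\\
\phi(p,z_n)+\beta_n\phi(z_n,Tx_n)+\gamma_n\phi(z_n,Sy_n)&\le(1-\gamma_n)\phi(p,x_n)+\gamma_n\phi(p,y_n),\\
\phi(p,u_n)+\phi(u_n,z_n)&\le\phi(p,z_n).
\end{aligned}
$$
In the first and last lines $m=1$, and the pairing in (2.5) is bounded below by (3.1) with $y=p$, together with (3.2) or $f(p,u_n)\ge0$. In the middle lines the $t_i$ are the weights defining $y_n$ and $z_n$, so the pairing is zero. The third line also uses $\phi(p,Tx_n)\le\phi(p,x_n)$ and $\phi(p,Sy_n)\le\phi(p,\Pi_Cy_n)\le\phi(p,y_n)$; see (2.6).

Adding the four lines with weights $\gamma_n(1-\delta_n)$, $\gamma_n$, $1$, $1$ gives
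$$
\begin{aligned}
\phi(p,x_n)-\phi(p,u_n)\ \ge\ {}&\gamma_n(1-\delta_n)\big[\kappa\,\phi(w_n,x_n)+\phi(y_n,w_n)\big]\\
&+\phi(u_n,z_n)+\beta_n\phi(z_n,Tx_n)+\gamma_n\phi(z_n,Sy_n).
\end{aligned}\tag{3.3}
$$

*Step 2. The sequences $\{x_n\}$ and $\{u_n\}$ have a common limit $q$.*

The function $\phi(\cdot,x_n)-\phi(\cdot,u_n)$ is continuous and affine, and it is nonnegative on $F$ by (3.3). By induction, each $C_n$ is closed, convex, and contains $F$. Hence the scheme is well defined. By (2.2) and (2.6),
$$\mu\|y-x_n\|^2\le\phi(y,x_0)-\phi(x_n,x_0),\qquad\forall y\in C_n.\tag{3.4}$$
Taking $y\in F$ shows that $\{\phi(x_n,x_0)\}$ is bounded. Taking $y=x_m$ with $m\ge n$ shows that it is nondecreasing, and then that $\{x_n\}$ is Cauchy. The limit $q$ lies in the closed convex set $D=\bigcap_nC_n$. Since $q\in C_{n+1}$,
$$\mu\|q-u_n\|^2\le\phi(q,u_n)\le\phi(q,x_n)\longrightarrow0 .$$

*Step 3. The limit is $\Pi_Fx_0$.*

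Fix $p\in F$. By Step 2, the left side of (3.3) tends to $0$. By (H2), all five coefficients on the right have positive lower limits. Hence (2.2) gives
$$w_n,\ y_n,\ z_n,\ Tx_n,\ Sy_n\longrightarrow q .$$
Also $\Pi_Cy_n\to q$, because $\phi(q,\Pi_Cy_n)\le\phi(q,y_n)\to0$. As $T$ and $S$ are closed, $Tq=Sq=q$.

Each left side in (3.1) pairs a norm convergent sequence with a bounded weak\* null sequence, and so tends to $0$. Divide by $\lambda_n\ge a$ and $r_n\ge s$, respectively. The continuity of $A$ and (A4) give
$$\langle q-y,Aq\rangle\le0,\qquad f(y,q)\le0,\qquad\forall y\in C.$$
Thus $q\in VI(C,A)$, and $q\in EP(f)$ by Lemma 2.3(i) with $h=0$. So $q\in F$.

Letting $n\to\infty$ in (3.4) shows that $q$ is the unique minimizer of $\phi(\cdot,x_0)$ on $D$. Since $q\in F\subset D$, it is also the unique minimizer on $F$.

Finally, $x_0$ was arbitrary. If it is chosen in the closed convex hull of $F$, then $x_0\in D$, whence $x_0=q\in F$. So $F$ is closed and convex, and for every $x_0$ the minimizer $q$ is $\Pi_Fx_0$. □

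*Remark 3.2.* With $\mu=c^2/2$, the step size bound in (H3) is $b<c^2\alpha$. Since $\alpha_n\le1$, the conditions (1.3) imply (H2) and (H3). Thus Theorem 3.1 contains [6, Theorem 3.1].

In [6], the constant $c$ is used only through the inequality $\langle x-y,Jx-Jy\rangle\ge\frac{c^2}2\|x-y\|^2$. If this is taken as the meaning of $c$ instead of (2.1), then $\mu=c^2/2$ is still admissible, because
$$\phi(x,y)=2\int_0^1\langle x-y,\,J(y+t(x-y))-Jy\rangle\,dt .$$

The two applications given in [6] follow under the same weaker hypotheses. The first concerns zeros of $A$.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1 with $C=E$, the sequences $\{x_n\}$ and $\{u_n\}$ converge strongly to the generalized projection of $x_0$ onto $F(T)\cap F(S)\cap EP(f)\cap A^{-1}(0)$.*

*Proof.* A linear functional that is nonnegative on all of $E$ is zero, so $VI(E,A)=A^{-1}(0)$. □

The second concerns the complementarity problem on a closed convex cone $K$, whose solution set is
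$$C(K,A)=\{u\in K:\langle u,Au\rangle=0,\ \langle y,Au\rangle\ge0\ \ \forall y\in K\}.$$

**Corollary 3.4.** *Under the hypotheses of Theorem 3.1 with $C=K$ a closed convex cone, and with the same reading of $Sy_n$, the sequences $\{x_n\}$ and $\{u_n\}$ converge strongly to the generalized projection of $x_0$ onto $F(T)\cap F(S)\cap EP(f)\cap C(K,A)$.*

*Proof.* If $u\in VI(K,A)$, testing with $y=0$ and $y=2u$ gives $\langle u,Au\rangle=0$, and hence $u\in C(K,A)$. The reverse inclusion is immediate. □

## References

[1] H. Iiduka and W. Takahashi, "Weak convergence of a projection algorithm for variational inequalities in a Banach space," *J. Math. Anal. Appl.*, vol. 339, pp. 668–679, 2008.

[2] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 341, pp. 276–286, 2008.

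[3] W. Takahashi and K. Zembayashi, "Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings," *Fixed Point Theory Appl.*, Article ID 528476, 2008.

[4] X. Qin, Y. J. Cho, and S. M. Kang, "Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces," *J. Comput. Appl. Math.*, vol. 225, pp. 20–30, 2009.

[5] P. Cholamjiak, "A hybrid iterative scheme for equilibrium problems, variational inequality problems, and fixed point problems in Banach spaces," *Fixed Point Theory Appl.*, Article ID 719360, 2009.

[6] W. Chuayjan and S. Thianwan, "Strong convergence of a hybrid projection algorithm for equilibrium problems, variational inequality problems and fixed point problems in a Banach space," *Abstr. Appl. Anal.*, Article ID 613524, 2009.

[7] H.-K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Anal.*, vol. 16, pp. 1127–1138, 1991.

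[8] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Trans. Amer. Math. Soc.*, vol. 149, pp. 75–88, 1970.

[9] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *J. Math. Anal. Appl.*, vol. 357, pp. 356–363, 2009.

[10] H. H. Bauschke, J. Chen, and X. Wang, "A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings," arXiv:1309.6402, 2013.

[11] Y. Kimura and K. Nakajo, "Strong convergence to a solution of a variational inequality problem in Banach spaces," *J. Appl. Math.*, Article ID 346517, 2014.

[12] K. Nakajo, "Strong convergence for gradient projection method and relatively nonexpansive mappings in Banach spaces," *Appl. Math. Comput.*, vol. 271, pp. 251–258, 2015.

[13] K. Aoyama, F. Kohsaka, and W. Takahashi, "Strongly relatively nonexpansive sequences in Banach spaces and applications," *J. Fixed Point Theory Appl.*, vol. 5, pp. 201–224, 2009.

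[14] K. Aoyama, Y. Kimura, and F. Kohsaka, "Strong convergence theorems for strongly relatively nonexpansive sequences and applications," arXiv:1202.1628, 2012.

[15] M. O. Uba, "Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints," arXiv:2608.04427, 2026.

[16] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, pp. 538–543, 1993.

[17] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, pp. 1705–1749, 2005.

[18] B. Adlam, N. Gupta, Z. Mariet, and J. Smith, "Understanding the bias-variance tradeoff of Bregman divergences," arXiv:2202.04167, 2022.

[19] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *Math. Student*, vol. 63, pp. 123–145, 1994.

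[20] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[21] S. Simons, *From Hahn–Banach to Monotonicity*, vol. 1693 of *Lecture Notes in Mathematics*, Springer, 2008.

[22] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, pp. 463–482, 1994.

[23] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[24] Ya. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Marcel Dekker, New York, 1996.

[25] J. von Neumann, "Zur Theorie der Gesellschaftsspiele," *Math. Ann.*, vol. 100, pp. 295–320, 1928.
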